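# Nonconvex Clustered Federated Learning Without Separation or an Honest Majority

Claude

*Autonomous unpublished manuscript*

## Abstract

Clustered federated learning (FL) tries to give each device the benefit of its peers' data without being told who the peers are. We show that this ignorance costs little when the goal is a stationary point of a smooth nonconvex loss and the stochastic gradients are independent with variance at most $\sigma^2$. Under our protocol, every honest device simultaneously matches the rate of minibatch SGD run inside its own cluster, up to a polylogarithmic factor and an additive term $\sigma^2/n$ in the squared gradient norm, where $n$ is its number of samples. The protocol needs bounds on the smoothness, the initial loss gap and the participation probability. It needs no separation between clusters and no knowledge of their number or sizes, and all devices outside a cluster may be Byzantine. For clusters of identical losses containing at most half of the devices, both sample-dependent terms of the rate are unavoidable. A variant recovers the clusters of honest devices exactly if no two clusters share an approximately stationary point, given that tolerance, the noise level and a minimum cluster size.

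## Introduction

Clustered FL replaces one global model by one model for each unknown group of similar devices. CFL (Sattler, Müller, and Samek 2021) splits the federation recursively by comparing gradients, but it cannot undo a split caused by noise. IFCA (Ghosh et al. 2020) alternates assignment and training. Its analysis needs strong convexity, separated clusters and the number of clusters. FPFC (Yu et al. 2023) uses a nonconvex pairwise fusion penalty, needs no cluster information, and allows nonconvex losses and partial participation. However, its theorem concerns stationarity of the penalized problem, and the statistical rate in the full version (Yu et al. 2022) is for a linear model. This leaves open the question that motivates the method: with general nonconvex losses, can every device learn as fast as if the clusters were known?

The closest result is due to Werner et al. (2023), who prove a linear speedup for nonconvex losses. For a cluster of $k$ among $m$ devices, they require a gradient separation of order $\sigma m/k$ and a Byzantine fraction of order at most $k/m$. Their main algorithm also has each device evaluate every other device's model. Even, Massoulié, and Scaman (2022) derive optimal rates when the dissimilarities are known. Kiselman and Levy (2026) remove the dependence on separation, but for one designated target device.

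Robust methods treat all outsiders as adversaries. Allen-Zhu et al. (2021) need a Byzantine fraction $\alpha<1/2$, and their complexity for an $\epsilon$-stationary point contains a term $\alpha^2\epsilon^{-4}$ that does not shrink with the number of devices. Kane et al. (2024) control the total error of a sequence of mean estimates, provided that the corrupted fraction is small. List-decodable learning (Charikar, Steinhardt, and Valiant 2017) tolerates a corrupted majority, but its error bounds and list sizes grow polynomially in $m/k$.

We give a protocol that serves all clusters at once, with no separation and any number of Byzantine devices. Its overhead is polylogarithmic, plus the cost of estimating a single gradient. It comes from a general theorem: any first-order method can be run for all clusters at once, with a small average gradient error. As in FPFC, the devices start together, the server keeps a table of pairwise disagreements, and a device receives and sends at most one vector per round. We do not minimize a penalized objective. The server instead audits the devices at random and splits them according to the table.

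## Approach

There are $m$ devices and one server. An honest device $i$ has a population loss $f_i:\mathbb R^d\to\mathbb R$. The other devices form a fixed, unknown Byzantine set and may send anything. They may collude and see the whole history, including the server's state and the current honest reports. They cannot see future samples or future server coins.

For an honest device $i$ and $r\ge0$, define its peers by
$$S_i(r)=\Big\{j\text{ honest}:\ \sup_x\|\nabla f_j(x)-\nabla f_i(x)\|\le r\Big\},\qquad k_i(r)=|S_i(r)|.$$
Thus $S_i(0)$ is the cluster of $i$. Different clusters may be arbitrarily close, and they may agree on large regions. We seek models $\hat\omega_i$ that make every $\|\nabla f_i(\hat\omega_i)\|$ small.

A *base method* $\mathcal M$ is any rule, possibly randomized, that chooses a query $x_t$ from earlier answers $g_1,\dots,g_{t-1}$. Algorithm 1 tries to assign each device a *transcript* $(x_t,g_t)_{t\le N}$ of $\mathcal M$ whose answers are accurate for that device's own loss. Throughout, $w/\|w\|$ means $0$ when $w=0$.

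---

**Algorithm 1: Audited Pairwise Clustering (APC)**

**Input:** a base method $\mathcal M$ with $N=2^J$ queries, a batch size $b$, and a threshold $\lambda>0$.

Initialize with the single group $[m]$. Every device is a *voter*.

**For** each of $H=\lfloor\log_2m\rfloor+1$ stages, and for all groups $A$ in parallel:

- Let $v$ be the number of voters in $A$ at the start of the stage. Set $\theta_{ij}=0$ and $z_i=0$ for $i,j\in A$. Start a fresh copy of $\mathcal M$.
- **For** $t=1,\dots,N$, obtain $x_t$ from $\mathcal M$, and **for** depth $h=0,\dots,J$:
  - **1: [Exchange]** Each $i\in A$ reports $y_i$, the average of $b2^h$ fresh stochastic gradients at $x_t$. A missing report counts as $0$.
  - **2: [Pairwise update]** Set $\theta_{ij}\leftarrow\max\{\theta_{ij},\,2^h\|y_i-y_j\|\}$.
  - **3: [Core]** Call $i\in A$ *supported* if more than $v/2$ current voters $j\in A$ have $\theta_{ij}\le\lambda$. The *core* $\mathcal C$ is the set of supported voters. If $|\mathcal C|\le v/2$, go to Step 6. Otherwise let $\mu$ be the average of $y_j$ over $\mathcal C$.
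  - **4: [Answer or audit]** If $h=0$, set $g_t=\mu$. If $h\ge1$, let $y_j^-,\mu^-$ be the values from depth $h-1$, and put $u=(\mu-\mu^-)/\|\mu-\mu^-\|$. Update every ledger by $z_j\leftarrow z_j+2^h\langle y_j-y_j^-,u\rangle$. A device with $|z_j|>\lambda$ permanently loses its vote but stays in the group.
  - **5: [Coin]** Toss a fair coin, common to all groups. On tails, leave the loop over $h$.
- **6: [Split]** Independently draw $R$ uniformly from $[0,\lambda/2]$ and a uniformly random order of $A$. Attach each $i\in A$ to the first $j$ with $\theta_{ij}\le R$. Devices attached to the same $j$ form a part.
- **7: [Finish]** A part with more than $v/2$ current voters *finishes*, and its members are assigned the transcript. The other parts become groups of the next stage.

---

The audits leave a misleading majority two options. If it maintains an error, an honest device loses its support once an audit is deep enough. If it retracts the error, the retraction is charged to its ledgers. The weight $2^h$ cancels the probability $2^{-h}$ of reaching depth $h$, so in both cases the expected error accumulated before detection is $O(\lambda)$, summed over all $N$ queries. An unfinished group has at most half the voters of its parent, so $H$ stages suffice.

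Several ingredients are borrowed. Top-down splitting is as in CFL. Filtering by running sums and majority neighborhoods follows Alistarh, Allen-Zhu, and Li (2018), and the core resembles that of Tsfadia et al. (2022). Charging accumulated error to removed devices is in the spirit of Kane et al. (2024). Randomly doubled batches come from multilevel Monte Carlo (Blanchet and Glynn 2015), which Dorfman, Yehya, and Levy (2024) apply to Byzantine learning. Step 6 is the random partition of Calinescu, Karloff, and Rabani (2005). The new step is the audit argument of Lemmas 2 and 3, which makes an answer reliable for a device even when nobody in the core is honest.

**Assumption 1.** Every honest $f_i$ has an $L_f$-Lipschitz gradient, and $f_i(\omega^0)-\inf f_i\le\Delta$ at a common starting point $\omega^0$.

**Assumption 2.** Every stochastic gradient of an honest device uses a fresh independent sample, is unbiased, and has mean squared error at most $\sigma^2$.

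**Assumption 3.** In each round, each honest device is available with probability at least $\hat p>0$, conditionally on all earlier availabilities. Availability is independent of the samples and the server's coins.

Our first theorem counts exchanges, that is, executions of Step 1, and supposes that honest devices answer all of them. All proofs are in the Appendix.

**Theorem 1 (Simulation of any method).** *Suppose Assumption 2 holds and all honest reports arrive. Let $\Lambda\ge\log_2(2mN)$ and $\lambda=N\epsilon$. For an honest device $i$ and $r\ge0$, put*
$$\kappa_i(r)=\Lambda r+\frac{\sigma}{\sqrt{b\,k_i(r)}}+\frac{\Lambda^{3/2}\sigma}{\sqrt{bN}}.$$
*For every base method and every Byzantine strategy:*

*(a) APC uses, in expectation, at most $2N\Lambda$ exchanges and $bN\Lambda^2$ gradients per device. Apart from running $\mathcal M$, the server performs $O(m^2d)$ operations per exchange.*

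*(b) There is an event $\mathcal E_i$ of probability at least $1-20\Lambda\kappa_i(r)/\epsilon$ on which $i$ is assigned a complete transcript, and*
$$\mathbb E\Big[\mathbf 1_{\mathcal E_i}\,\frac1N\sum_{t=1}^N\|g_t-\nabla f_i(x_t)\|\Big]\le32\Lambda\epsilon .$$

*(c) Each $j\in S_i(r)$ is ever split from $i$ with probability at most $4\Lambda\kappa_i(r)/\epsilon$.*

Up to logarithms, the first two terms of $\kappa_i(r)$ are the error of averaging over known peers. The third is the error of spending all $bN$ local samples on one query. The cost of finding peers is therefore paid once for the whole transcript.

## Results

**Implementation.** A *trial* with parameters $(N,b,\epsilon)$ is a fresh run of APC with $\lambda=N\epsilon$ and the base method
$$x_1=\omega^0,\qquad x_{t+1}=x_t-\frac{\epsilon}{L_f}\frac{g_t}{\|g_t\|}.$$
The trial is cut off before its schedule exceeds $400N\Lambda$ exchanges or $200bN\Lambda^2$ gradients per device. Each finished part receives one uniformly chosen $x_t$ from its transcript as a *candidate*. To allow partial participation, every exchange and every delivery of candidates occupies a window of $\lceil\Lambda/\hat p\rceil$ rounds. A device responds the first time it is available in the window.

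Given $K$ rounds, $n$ gradients per device and a confidence level $\delta$, set
$$\Lambda=\lceil\log_2(4mK/\delta)\rceil,\qquad K'=c\,\hat pK/\Lambda^4,\qquad n'=c\,n/\Lambda^4,\qquad c=1/2000.$$
If $K'<1$, all devices output $\omega^0$. Otherwise, for each power of two $N\le K'$, run $\Lambda$ trials with $b=\lfloor n'/N\rfloor$ and $\epsilon=\sqrt{L_f\Delta/N}$. Each device then scores its candidates and $\omega^0$. The score of a point is the median norm of $3\Lambda$ fresh minibatch gradients there, each of size $\lfloor n/(12\Lambda^3)\rfloor$. The device outputs the point $\hat\omega_i$ with the lowest score. This protocol does not use $\sigma$, $r$, or any information about clusters or Byzantine devices.

**Theorem 2 (Rate for every device).** *Suppose Assumptions 1–3 hold, $n\ge\hat pK$ and $0<\delta\le1/2$. The protocol respects its budgets. With probability at least $1-\delta$, every honest device $i$ satisfies*
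$$\|\nabla f_i(\hat\omega_i)\|^2\le C\Lambda^{11}\min_{r\ge0}\left\{r^2+\frac{L_f\Delta}{\hat pK}+\frac{\sigma^2}{n}+\sqrt{\frac{L_f\Delta\,\sigma^2}{k_i(r)\,n}}\right\},$$
*where $C$ is an absolute constant. For $\delta=1/(2K^2)$, the same bound holds for $\mathbb E\|\nabla f_i(\hat\omega_i)\|^2$.*

Separation is needed only if the memberships themselves are wanted.

**Theorem 3 (Exact recovery).** *Suppose Assumptions 1–3 hold and the honest devices form $L$ clusters of identical losses, each with at least $k$ members. Let $0<\gamma\le\sqrt{L_f\Delta}$ and $0<\delta\le 1/2$, and suppose no point has gradient norm at most $\gamma$ for two different clusters. Given $L_f,\Delta,\hat p,\sigma,k,\gamma$, but not $L$, the server can output a graph on $[m]$ such that, with probability at least $1-\delta$, two honest devices are adjacent exactly when they share a cluster. This takes*
$$\tilde O\Big(\frac{L_f\Delta}{\hat p\gamma^2}\Big)\text{ rounds and }\ \tilde O\Big(\frac{L_f\Delta+\sigma^2}{\gamma^2}+\frac{L_f\Delta\sigma^2}{k\gamma^4}\Big)\text{ gradients per device},$$
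*where $\tilde O$ hides powers of $\log(2mL_f\Delta/(\gamma^2\delta))$.*

The two terms of Theorem 2 that involve $n$ cannot be avoided, even without adversaries.

**Theorem 4 (Lower bound).** *Let $m\ge2k-1$ and $n\ge1$. There is a dimension $d$ with the following property. For every protocol that uses at most $n$ gradients per device and unlimited communication, some instance satisfying Assumptions 1 and 2, with all devices honest and $k_1(0)\ge k$, has*
$$\mathbb E\|\nabla f_1(\hat\omega_1)\|^2\ge c_0\min\left\{L_f\Delta,\ \frac{\sigma^2}{n}+\sqrt{\frac{L_f\Delta\sigma^2}{kn}}\right\},$$
*where $c_0>0$ is an absolute constant.*

| Method | Setting | Gradients per device |
|---|---|---|
| LOCAL | no collaboration | $\epsilon^{-4}$ |
| Minibatch SGD | clusters known | $\epsilon^{-2}+\epsilon^{-4}/k$ |
| Allen-Zhu et al. (2021) | one cluster, Byzantine fraction $\alpha<1/2$ | $\epsilon^{-2}+(\alpha^2+1/k)\epsilon^{-4}$ |
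| **Theorem 2** | **clusters unknown, all outsiders arbitrary** | $\epsilon^{-2}+\epsilon^{-4}/k$ |
| Theorem 4 (lower bound) | clusters unknown, all honest, $m\ge2k-1$ | $\epsilon^{-2}+\epsilon^{-4}/k$ |

Table 1: Cost of an $\epsilon$-stationary point for a cluster of $k$ identical losses, with $L_f=\Delta=\sigma=\hat p=1$. Constants and logarithms are omitted.

**Discussion and Conclusions.** In the setting of Table 1, Theorems 2 and 4 determine the per-device sample complexity of nonconvex clustered FL up to logarithms. The number of other clusters and the number of adversaries enter only through $\log m$. The term $\sigma^2/n$ is already necessary for quadratic losses, where a device can attain it alone. The speedup without separation comes from the fact that, for nonconvex losses, finding a stationary point costs much more than checking one.

The results have several limits. The logarithmic factors and constants are large, and we report no experiments. We prove no lower bound for the terms $r^2$ and $L_f\Delta/(\hat pK)$. Our peers have uniformly close gradients, so the multiplicative similarity allowed by Werner et al. (2023) is not covered. Whether FPFC itself attains a comparable rate remains open.

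## Appendix: Proofs

### Deterministic structure and the split

Fix a stage and a group, and number its exchanges $s=1,2,\dots$. There are at most $Q=N(J+1)$ of them. Write $h_s$, $y_j^s$, $\mathcal C_s$, $\mu_s$ and $u_s$ for the quantities in exchange $s$, and $z_j^s$ for the ledger after it. Put $u_s=0$ when no ledger update occurs. An exchange *passes* if $|\mathcal C_s|>v/2$. Note that $H\le\Lambda$ and $J+1\le\Lambda$.

**Lemma 1.**

*(a) The cores decrease with $s$. Any two devices supported in the same exchange have $\theta_{ij}\le2\lambda$ at that time.*

*(b) Given the table $\theta$, Step 6 separates $i$ and $j$ with probability at most $2\Lambda\theta_{ij}/\lambda$.*

*(c) If a part finishes, then every exchange of the stage passed, and each member of the part was supported in all of them.*

*(d) A device that never finishes ends in a part with no voters.*

*Proof.* The table $\theta$ is a pseudometric whose entries only increase, and the set of voters only shrinks. Hence the cores decrease. Two supported devices each have more than $v/2$ neighbors among at most $v$ voters, so they share one. This proves (a).

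For (b), rank the devices $l$ by increasing $\min\{\theta_{li},\theta_{lj}\}$. The pair is separated only if the first device in the random order that captures either one captures exactly one. For the device of rank $q$, this requires that $R$ lie in an interval of length at most $\theta_{ij}$, and that the device precede the $q-1$ devices of lower rank. The probability is at most $2\theta_{ij}/(\lambda q)$. Finally, $\sum_{q\le m}1/q\le H$.

For (c), each part has diameter at most $2R\le\lambda$. By monotonicity, the more than $v/2$ voters of a finished part supported all of its members in every exchange. In particular, they were always in the core.

For (d), an unfinished part after stage $l$ has at most $m2^{-l}$ voters, and $m2^{-H}<1$. ∎

Define the *revision* $D_s=2^{h_s}\|\mu_s-\mu_{s-1}\|$ if $h_s\ge1$, and $D_s=0$ otherwise. The next lemma holds for arbitrary reports.

**Lemma 2.** *If exchange $e$ passes, then $\sum_{s<e}D_s\le14\lambda$.*

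*Proof.* Assume $e\ge2$. Let $w_j^s=z_j^s-z_j^{s-1}$ and $\Sigma=\sum_{s<e}\sum_{j\in\mathcal C_s}w_j^s$. We bound $\Sigma$ from both sides.

Take $s<e$ with $h=h_s\ge1$. The vectors $y_j^{s-1}-\mu_{s-1}$ sum to zero over $\mathcal C_{s-1}$. By Lemma 1(a), each has norm at most $2\lambda/2^{h-1}$. Therefore
$$\sum_{j\in\mathcal C_s}w_j^s=|\mathcal C_s|D_s+2^h\sum_{j\in\mathcal C_{s-1}\setminus\mathcal C_s}\langle y_j^{s-1}-\mu_{s-1},u_s\rangle\ \ge\ \frac v2D_s-4\lambda|\mathcal C_{s-1}\setminus\mathcal C_s|.$$
Fewer than $v/2$ devices have left the core by exchange $e$, so
$$\Sigma\ge\frac v2\sum_{s<e}D_s-2\lambda v.$$

Because the cores are nested, $\Sigma=\sum_{j\in\mathcal C_1}z_j^{e_j}$, where $e_j$ is the last $s<e$ with $j\in\mathcal C_s$. A device $l\in\mathcal C_e$ has kept its vote, so $|z_l^s|\le\lambda$ and $|w_l^s|\le2\lambda$ for all $s<e$. Fix one such $l$.

Now let $j\in\mathcal C_1\setminus\mathcal C_e$ and $s=e_j$. Device $j$ is a voter in exchange $s$, so $z_j^{s-1}\le\lambda$. Both $j$ and $l$ belong to $\mathcal C_s$, so $\theta_{jl}\le2\lambda$ at that time. This gives $|w_j^s-w_l^s|\le2\lambda+4\lambda$, and hence $z_j^s\le\lambda+2\lambda+6\lambda=9\lambda$.

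There are fewer than $v/2$ such $j$, so $\Sigma\le\lambda v+8\lambda\cdot v/2=5\lambda v$. Comparing the two bounds proves the lemma. ∎

### Proof of Theorem 1

Fix an honest device $i$ and $r\ge0$. Write $S=S_i(r)$, $k=|S|$ and $\kappa=\kappa_i(r)$. Fix a stage in which $i$ is still unfinished, and condition on the history before that stage.

For an honest member $j$ of the group of $i$, define the scaled noise
$$\zeta_j^s=2^{h_s}\big(y_j^s-\nabla f_j(x)\big),$$
where $x$ is the query of exchange $s$. Put $\zeta_j^s=0$ for devices outside the group and for exchanges that do not occur.

Let $\mathcal F_{s-1}$ contain everything that happens before the samples of exchange $s$ are drawn. Given $\mathcal F_{s-1}$, the vectors $\zeta_j^s$ are independent and centered, and
$$a_j^s:=\mathbb E[\|\zeta_j^s\|^2\mid\mathcal F_{s-1}]\le2^{h_s}\sigma^2/b.$$
The expected number of exchanges of depth $h$ is at most $N2^{-h}$. With $\nu=\sigma\sqrt{N\Lambda/b}$, it follows that
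$$\mathbb E\sum_sa_j^s\le\nu^2,\qquad\mathbb E\max_s\|\zeta_j^s\|\le\nu.\tag{1}$$

Call exchange $s$ *good* if every exchange $s'\le s$ passes, has $i$ supported, and has $\|\zeta_i^{s'}\|\le\lambda$. Let $\mathcal G$ be the event that all exchanges of the stage are good.

**Lemma 3 (Accuracy).** $\ \mathbb E\big[\mathbf 1_{\mathcal G}\sum_{t=1}^N\|g_t-\nabla f_i(x_t)\|\big]\le32\lambda$.

*Proof.* If the exchange for query $t$ at depth $h$ occurs and is good, let $s$ be its number and put
$$X_{t,h}=2^h\|\mu_s-\nabla f_i(x_t)\|.$$
Otherwise put $X_{t,h}=0$. In a good exchange, Lemma 1(a) gives $2^h\|\mu_s-y_i^s\|\le2\lambda$. Hence $X_{t,h}\le3\lambda$.

A good exchange with $h\ge1$ therefore has $D_s\le X_{t,h}+2X_{t,h-1}\le9\lambda$. Applying Lemma 2 to the last good exchange gives $\sum_{s\text{ good}}D_s\le23\lambda$.

For $1\le h\le J$, let $I_{t,h}$ indicate that the coin following depth $h-1$ of query $t$ shows heads. The value $X_{t,h-1}$ is determined before this coin is tossed, so
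$$\mathbb E X_{t,h-1}=\mathbb E[2X_{t,h-1}I_{t,h}].\tag{2}$$

Suppose $X_{t,h-1}I_{t,h}>0$. Then the exchange at depth $h$ occurs; let $s$ be its number. If it is good, the triangle inequality gives $2X_{t,h-1}\le X_{t,h}+D_s$. Otherwise it is the first exchange of the stage that is not good. That case arises at most once, and there $2X_{t,h-1}\le6\lambda$. Summing,
$$\sum_{t=1}^N\sum_{h=1}^J2X_{t,h-1}I_{t,h}\le\sum_{t=1}^N\sum_{h=1}^JX_{t,h}+29\lambda.$$
Take expectations, use (2), and cancel the common terms:
$$\mathbb E\sum_tX_{t,0}\le\mathbb E\sum_tX_{t,J}+29\lambda\le3\lambda N2^{-J}+29\lambda=32\lambda.$$
On $\mathcal G$ we have $X_{t,0}=\|g_t-\nabla f_i(x_t)\|$ for every $t$. ∎

Next we show that few peers lose their votes. The direction $u_s$ depends on the honest noise, and an adversary may choose it after seeing that noise. The ledgers are therefore not martingales, and we need a bound that is uniform over directions.

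**Lemma 4 (Honest ledgers).** *The expected number of members of $S$ that lose their vote in this group during the stage is at most $15k\kappa/\epsilon$.*

*Proof.* A *pattern* is an array $\pi_j^s=\pm\mathbf 1\{s\le e_j\}$, with one sign and one $e_j\in\{0,\dots,Q\}$ for each $j\in S$. Since $2Q+1\le4^{J+1}$, the set $\Pi$ of patterns satisfies $\ln|\Pi|\le1.44k\Lambda$. Define
$$\Gamma=\max_{\pi\in\Pi}\sum_{s=1}^Q\Big\|\sum_{j\in S}\pi_j^s\zeta_j^s\Big\|.$$

Consecutive depths use the same query, so an honest ledger equals
$$z_j^e=\sum_{s\le e}\langle\zeta_j^s-2\zeta_j^{s-1},u_s\rangle,$$
with $\zeta_j^0=0$. For $j\in S$ outside the group, we read this formula as defining $z_j^e=0$. Choose the pattern whose signs and endpoints attain $\max_e|z_j^e|$ for each $j$. The shifted array $(\pi_j^{s+1})$ is also a pattern, and $\|u_s\|\le1$. Hence
$$\sum_{j\in S}\max_e|z_j^e|=\sum_s\Big\langle\sum_j\pi_j^s\zeta_j^s-2\sum_j\pi_j^s\zeta_j^{s-1},\,u_s\Big\rangle\le3\Gamma.$$
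At most $3\Gamma/\lambda$ members of $S$ lose their vote. It remains to prove that $\mathbb E\Gamma\le5kN\kappa$.

We use the martingale decomposition of Yurinskii (1974) and an exponential supermartingale of the kind in Delyon (2009). Fix $\pi$ and put $T_s=\sum_j\pi_j^s\zeta_j^s$. Revealing the $\zeta_j^s$ one at a time gives
$$\|T_s\|=\mathbb E[\|T_s\|\mid\mathcal F_{s-1}]+\sum_j\psi_j^s,$$
where the $\psi_j^s$ are Doob martingale differences. The first term is at most $(\sum_ja_j^s)^{1/2}$.

Deleting the $j$-th summand changes $\|T_s\|$ by at most $\|\zeta_j^s\|$ and leaves a quantity that is conditionally independent of $\zeta_j^s$. Thus $|\psi_j^s|\le\|\zeta_j^s\|+(a_j^s)^{1/2}$. It follows that $(\psi_j^s)^2\le2\|\zeta_j^s\|^2+2a_j^s$, and that the conditional second moment of $\psi_j^s$ is at most $4a_j^s$.

For all real $x$ we have $e^{x-x^2/2}\le1+x+x^2/2$. Hence, for $\tau>0$, the conditional expectation of
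$$\exp\big(\tau\psi_j^s-\tau^2(\|\zeta_j^s\|^2+3a_j^s)\big)$$
is at most one. Let $W=\sum_{s,j}(\|\zeta_j^s\|^2+3a_j^s)$. This variable does not depend on $\pi$, and $\mathbb EW\le4k\nu^2$ by (1). Multiplying over $(s,j)$, summing over $\pi$ and applying Jensen's inequality gives
$$\mathbb E\max_\pi\sum_{s,j}\psi_j^s\le\tau\,\mathbb EW+\frac{\ln|\Pi|}{\tau}.$$
Optimizing over $\tau$ bounds the right side by $4.8k\nu\sqrt\Lambda$. Also,
$$\mathbb E\sum_s\Big(\sum_ja_j^s\Big)^{1/2}\le N\sigma\sqrt{k/b}\,\sum_{h\ge0}2^{-h/2}\le4N\sigma\sqrt{k/b}.$$
Together these give
$$\mathbb E\Gamma\le kN\Big(\frac{4\sigma}{\sqrt{bk}}+\frac{4.8\Lambda\sigma}{\sqrt{bN}}\Big)\le5kN\kappa.\qquad∎$$

*Proof of Theorem 1.* For (a), the common schedule reaches depth $h$ of a query with probability $2^{-h}$. A stage therefore has at most $2N$ exchanges and $bN(J+1)$ gradients per device in expectation, and there are $H$ stages. The server's work is dominated by Step 2.

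For (c), let $j\in S$ be in the group of $i$. At the end of the stage,
$$\theta_{ij}\le Nr+\max_s\|\zeta_i^s\|+\max_s\|\zeta_j^s\|.$$
By Lemma 1(b) and (1), the pair is split in this stage with probability at most $2\Lambda(Nr+2\nu)/\lambda\le4\kappa/\epsilon$. Summing over stages proves (c).

For (b), say that $j\in S$ is *lost* in a stage if it starts as a voter in the group of $i$ and then either loses its vote or is split from $i$. By Lemma 4 and the preceding bound, at most $19k\kappa/\epsilon$ members are lost per stage in expectation. If $i$ never finishes, Lemma 1(d) shows that all $k$ members of $S$ are lost. By Markov's inequality, this has probability at most $19\Lambda\kappa/\epsilon$.

By (1), the probability that $\|\zeta_i^s\|>\lambda$ in some exchange of some stage is at most $\Lambda\nu/\lambda\le\Lambda\kappa/\epsilon$. Let $\mathcal E_i$ be the event that neither failure occurs. On $\mathcal E_i$, Lemma 1(c) shows that $\mathcal G$ holds in the stage where $i$ finishes. Summing Lemma 3 over the stages and dividing by $N$ proves (b). ∎

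### Proofs of Theorems 2 and 3

**Lemma 5.** *Suppose Assumptions 1 and 2 hold and all honest reports arrive. Consider a trial with $\Lambda\ge\log_2(2mN)$, $N\ge L_f\Delta/\epsilon^2$ and $\epsilon\ge2000\Lambda\kappa_i(r)$. Conditionally on the earlier history, each of the following has probability at least $0.97$:*

*(a) Device $i$ receives a candidate $x$ with $\|\nabla f_i(x)\|\le6600\Lambda\epsilon$.*

*(b) A given $j\in S_i(r)$ finishes in the same part as $i$.*

*Proof.* Put $e_t=\|g_t-\nabla f_i(x_t)\|$. Then
$$\langle\nabla f_i(x_t),g_t/\|g_t\|\rangle\ge\|g_t\|-e_t\ge\|\nabla f_i(x_t)\|-2e_t,$$
including when $g_t=0$. Smoothness gives
$$f_i(x_{t+1})\le f_i(x_t)-\frac\epsilon{L_f}\big(\|\nabla f_i(x_t)\|-2e_t\big)+\frac{\epsilon^2}{2L_f}.$$
Summing over $t$ and using $N\ge L_f\Delta/\epsilon^2$, we get
$$\frac1N\sum_t\|\nabla f_i(x_t)\|\le\frac32\epsilon+\frac2N\sum_te_t.$$
For the run without a cutoff, Theorem 1(b) now yields $\mathbb E[\mathbf 1_{\mathcal E_i}\|\nabla f_i(x)\|]\le66\Lambda\epsilon$.

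Three failures are possible: the trial is cut off, $\mathcal E_i$ fails, or $\mathcal E_i$ holds with $\|\nabla f_i(x)\|>6600\Lambda\epsilon$. By Theorem 1 and Markov's inequality, each has probability at most $0.01$. This proves (a). For (b), replace the third failure by a split of $i$ from $j$, which has probability at most $0.002$ by Theorem 1(c). ∎

We also use the following *majority bound*. If each of $q$ successive events has conditional probability at most $1/16$, then at least half of them occur with probability at most $2^q16^{-q/2}=2^{-q}$.

*Proof of Theorem 2.*

**Budgets.** Suppose $K'\ge1$. Since $N\le K'\le n'$, we have $b\ge1$ and $b\ge n'/(2N)$. There are at most $\Lambda$ values of $N$, and their sum is at most $2K'$. The trials use at most $802\Lambda^2K'$ windows, each of at most $2\Lambda/\hat p$ rounds, for a total of at most $K$ rounds. They use at most $200\Lambda^4n'\le n/2$ gradients per device. Each device scores at most $2\Lambda^2$ points, which uses at most $n/2$ further gradients.

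**Participation.** The windows are fixed consecutive blocks of rounds. Some honest device misses an entire window with probability at most $mKe^{-\Lambda}\le\delta/4$. Condition on an availability sequence for which this does not happen. By Assumption 3, this leaves the laws of the samples and coins unchanged.

**A good candidate exists.** Fix an honest $i$. The function $k_i(r)$ is a right-continuous step function, so the minimum in the theorem is attained. Let $r$ attain it, let $B$ be its value, and put $k=k_i(r)$. Set $\bar\epsilon^2=C_1\Lambda^9B$ for a sufficiently large absolute constant $C_1\ge1/c$.

If $\bar\epsilon^2>L_f\Delta$, then $\|\nabla f_i(\omega^0)\|^2\le2L_f\Delta\le2\bar\epsilon^2$. This case includes $K'<1$, where it completes the proof.

Otherwise choose the power of two $N$ with $\bar\epsilon^2\le L_f\Delta/N<2\bar\epsilon^2$. Then
$$N\le\frac{L_f\Delta}{\bar\epsilon^2}\le\frac{\hat pK}{C_1\Lambda^9}\le K',\qquad\frac{\sigma^2N}{kn}\le\frac{B^2}{\bar\epsilon^2}\le B.$$
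So this value of $N$ is tried, and for it
$$\Lambda^2\kappa_i(r)^2\le3\Lambda^4r^2+\frac6c\Big(\Lambda^6\frac{\sigma^2N}{kn}+\Lambda^9\frac{\sigma^2}n\Big)\le\Big(3+\frac{12}c\Big)\Lambda^9B\le\frac{\bar\epsilon^2}{2000^2}.$$
Lemma 5 applies to each of its $\Lambda$ trials. Except with probability $0.03^\Lambda\le\delta/(4m)$, one of them gives $i$ a candidate with gradient norm at most $6600\sqrt2\,\Lambda\bar\epsilon$.

**Selection.** The scoring batches have size $b_0\ge n/(24\Lambda^3)$. By Chebyshev's inequality, the norm of a batch gradient is within $4\sigma/\sqrt{b_0}$ of the true norm with probability at least $15/16$. By the majority bound, all scores of all honest devices have this accuracy, except with probability $2m\Lambda^22^{-3\Lambda}\le\delta/4$. Selection then adds at most $8\sigma/\sqrt{b_0}=O(\bar\epsilon)$ to the best gradient norm. A union bound over devices proves the high-probability claim.

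**Expectation.** Every candidate lies within $N\epsilon/L_f\le\sqrt{K\Delta/L_f}$ of $\omega^0$. Thus $\|\nabla f_i(\hat\omega_i)\|^2\le6KL_f\Delta$ always. For $\delta=1/(2K^2)$, the failure event contributes at most $3L_f\Delta/K\le3B$. ∎

*Proof of Theorem 3.* For a large absolute constant $C_2$, put
$$\Lambda=\Big\lceil C_2\log_2\frac{2mL_f\Delta}{\gamma^2\delta}\Big\rceil,\qquad\epsilon=\frac{\gamma}{6600\Lambda}.$$
Let $N$ be the least power of two with $N\ge L_f\Delta/\epsilon^2$, and let
$$b=1+\Big\lfloor\Big(\frac{4000\Lambda\sigma}{\epsilon}\Big)^2\Big(\frac1k+\frac{\Lambda^3}N\Big)\Big\rfloor.$$
Then $\Lambda\ge\log_2(2mN)$, and $\epsilon\ge2000\Lambda\kappa_i(0)$ for every honest $i$. Run $\Lambda$ trials. Join two devices if they finish in the same part in more than half of the trials.

There are $O(N\Lambda^2)$ windows. Some honest device misses one with probability $O(mN\Lambda^2e^{-\Lambda})$, which is at most $\delta/2$ for large $C_2$. As before, condition on no misses.

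By Lemma 5(b), two members of one cluster finish together in a trial with conditional probability at least $0.97$. If members of different clusters finish together, they receive the same candidate, whose gradient norm exceeds $\gamma$ for one of them. By Lemma 5(a), this has conditional probability at most $0.06<1/16$.

By the majority bound, some honest pair is misclassified with probability at most $m^22^{-\Lambda}\le\delta/2$. The procedure takes $O(N\Lambda^3/\hat p)$ rounds and $O(bN\Lambda^3)$ gradients per device, which are the stated amounts. ∎

### Proof of Theorem 4

Take $\omega^0=0$. We use Theorem 3 of Arjevani et al. (2023), which gives absolute constants $c_1,c_2>0$ with the following property. For $\epsilon\le c_1\sqrt{L_f\Delta}$, there are a dimension $d$ and a distribution over losses and gradient oracles satisfying Assumptions 1 and 2 on which every randomized algorithm needs at least $c_2L_f\Delta\sigma^2/\epsilon^4$ queries, counting its output, to reach $\mathbb E\|\nabla f\|\le\epsilon$.

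Give such a random instance to devices $1,\dots,k$, and give the other devices the zero loss with no noise. A single algorithm can simulate the whole protocol with at most $kn+1\le2kn$ queries. Choose
$$\epsilon^2=c_3\min\Big\{L_f\Delta,\sqrt{L_f\Delta\sigma^2/(kn)}\Big\}$$
with $c_3>0$ small enough that $2kn$ queries do not suffice. By Jensen's inequality, some instance has $\mathbb E\|\nabla f_1(\hat\omega_1)\|^2\ge\epsilon^2$.

For the remaining term, work in the same dimension, fix a unit vector $w$, and let
$$f_\pm(x)=\frac{L_f}2\|x\|^2\pm a\langle w,x\rangle,\qquad a=\min\Big\{\frac{\sigma}{2\sqrt n},\sqrt{2L_f\Delta}\Big\}.$$
Let the gradient noise be $N(0,\sigma^2)$ in the direction $w$. Both losses satisfy Assumptions 1 and 2. Among devices $2,\dots,m$, give $f_+$ to $k-1$ devices and $f_-$ to the rest. Device 1 has either $f_+$ or $f_-$, and $k_1(0)\ge k$ in both cases.

Only the samples of device 1 distinguish the two cases. The Kullback–Leibler divergence between the two laws of the interaction is therefore at most $n(2a)^2/(2\sigma^2)\le1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$.

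Since $\|\nabla f_+(x)-\nabla f_-(x)\|=2a$, no point has gradient norm below $a$ for both losses. So in one of the two cases, $\|\nabla f_1(\hat\omega_1)\|\ge a$ with probability at least $1/4$, and $\mathbb E\|\nabla f_1(\hat\omega_1)\|^2\ge a^2/4$. Taking the larger of the two lower bounds proves the theorem. ∎
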